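# UNIFORMLY POWERFUL GOODNESS OF FIT TESTS FOR PARTITIONS OF $k$-TUPLES

Claude

*Autonomous unpublished manuscript*

*Abstract.* A sample of size $n$ from an unknown distribution $P$ is used to test $P=P_0$. The alternatives are all $P$ for which $P^k$ and $P_0^k$ differ by at least $\delta$ in variation on a countable partition $\pi_n$ of the space of $k$-tuples, with $k$ fixed. For $k=1$, Barron proved that uniformly exponentially small errors are attainable for every $\delta$ exactly when the effective number of cells is $O(n)$. For $k\ge2$ the number of cells no longer decides the matter. The deciding quantity is an effective resolution $N$, defined by one inequality for each subset of the coordinates. It is shown that uniformly exponentially consistent tests exist for every $\delta$ if and only if $N=O(n)$, and uniformly consistent tests if and only if $N=o(n^2)$. All intermediate error rates are characterized as well. The corresponding limits on the effective number of cells are $O(n^k)$ and $o(n^{2k})$, and products in a finite group attain them.

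## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a probability measure $P$ on $(\mathbf X,\mathbf B)$, and that $P=P_0$ is to be tested against every $P$ outside a neighborhood of $P_0$. Call a sequence of tests *uniformly consistent* if its largest error probability tends to 0, and *uniformly exponentially consistent* (UEC) if that probability is eventually below $e^{-rn}$ for some $r>0$.

Barron (1989) defined the neighborhoods by the variation distance on partitions $\pi_n$ of $\mathbf X$. He proved that UEC tests exist at every positive distance if and only if $O(n)$ cells carry all but an arbitrarily small part of the null probability.

The theory of Le Cam and Schwartz (1960) calls for a larger class of distances. For a partition $\pi$ of $\mathbf X^k$, put
$$d_\pi(P,P_0)=\sum_{A\in\pi}|P^k(A)-P_0^k(A)|. \tag{1.1}$$
A fixed set of alternatives has a uniformly consistent test exactly when it lies in $\{d_\pi\ge\delta\}$ for some $k$, some finite $\pi$ and some $\delta>0$. These distances also arise whenever a statistic of $k$ observations is binned. Examples are interpoint distances [Bonetti and Pagano (2005)] and the statistics used in tests based on characterizations [Nikitin (2017)].

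We ask how fine such partitions can be made as $n$ grows. Barron's theorem, applied to disjoint $k$-tuples, allows $O(n)$ cells. The sample contains about $n^k$ overlapping tuples, however, and these may support many more.

The answer depends on the *effective resolution* $N$ of the partition. Roughly, $N$ is the least number such that revealing any $j$ coordinates of a typical tuple multiplies the null probability of its cell by at most $N^j$. Fix $k$, and let $a_n\to\infty$ with $a_n\le n$. We prove that errors of the form $e^{-ra_n}$ are attainable for every $\delta>0$ if and only if
$$N=O(n^2/a_n).$$
Nothing is assumed about $P_0$, the shape of the cells or the densities of the alternatives. The underlying bounds hold for finite $n$, with constants polynomial in $k$.

For instance, let $P_0$ be uniform on a finite group $\Gamma$. Take as alternatives the $P$ whose random walk is still at a fixed small distance from uniform after $k$ steps. For fixed $k$ and a fixed small error probability, the sample size required is of order $|\Gamma|^{1/(2k)}$. The plug-in test of Hoeffding and Wolfowitz (1958) needs order $|\Gamma|^{1/k}$ at least, and multinomial tests on disjoint tuples give $|\Gamma|^{1/2}$.

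The case $k=1$ is now well understood. Paninski (2008) found the threshold for consistency. Huang and Meyn (2013) and Diakonikolas, Gouleakis, Peebles and Price (2018) treated small error probabilities. The dependence on the null distribution is studied by Valiant and Valiant (2017), Balakrishnan and Wasserman (2019) and, at every confidence level, in *Tilt and hide* (2026). For distances given by classes of functions of one observation, Bun, Desai and Ferreira Pinto (2026) locate the sample size to within a quadratic gap. These results concern distances between linear images of $P$ and $P_0$. The new case here is $k\ge2$, for which we know of no earlier necessary and sufficient condition.

Like the collision test of Goldreich and Ron (2000), our test looks for tuples that fall in the same cell. The difficulty is that the resolution constrains only $P_0$. Under an arbitrary alternative, the excess coincidences might come in clusters too rare to be seen. We therefore also count coincidences between tuples that share observations, and show that any probability lost to clustering reappears in these counts. Sections 3 and 4 give the test, and Section 5 gives the converse. Section 6 computes the resolution for smooth statistics, and Section 7 treats composite null hypotheses.

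Only orders of magnitude are determined. The powers of $\delta$ and $k$ in the bounds are not claimed to be optimal, and the cost of computing the test is not considered.

## 2. Preliminaries

Let $\pi$ be a countable measurable partition of $\mathbf X^k$. Write $q_A=P_0^k(A)$, let $A(x)$ be the cell containing $x$, and put $q(x)=q_{A(x)}$. We often use the identity
$$\tfrac12 d_\pi(P,P_0)=\sum_A\big(q_A-P^k(A)\big)^+. \tag{2.1}$$

For $0<\delta\le2$, the minimax error is
$$\rho_n(\delta)=\inf_\phi\ \max\Big\{\int\phi\,dP_0^n,\ \sup_{P:\,d_\pi(P,P_0)\ge\delta}\int(1-\phi)\,dP^n\Big\},$$
where $\phi$ ranges over randomized tests. Rejecting when $\phi>1/2$ removes the randomization and at most doubles the errors.

Let $[k]=\{1,\dots,k\}$. For $I\subset[k]$ and measurable $B\subset\mathbf X^k$, let $P(B\mid x_I)$ be the probability of $B$ when the coordinates in $I$ are held at $x_I$ and the others are drawn independently from $P$. It equals $P^k(B)$ when $I=\emptyset$ and $1_B(x)$ when $I=[k]$.

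**DEFINITION.** A point $x\in\mathbf X^k$ is *$N$-regular* if $q(x)>0$ and
$$P_0\big(A(x)\mid x_I\big)\le N^{|I|}q(x)\qquad\text{for all }I\subset[k]. \tag{2.2}$$
For $0<\varepsilon<1$, the *effective resolution* $N(\varepsilon)=N(\pi,P_0,\varepsilon)$ is the least $N\ge1$ for which the $N$-regular points have $P_0^k$-probability at least $1-\varepsilon$. A sequence of partitions has effective resolution $O(b_n)$, or $o(b_n)$, if $N(\pi_n,P_0,\varepsilon)$ has that order for every $\varepsilon$.

Conditions with one inequality for each subset also occur in thresholds for small subgraphs [Bollobás (1981)] and in the resolvability of multiple-access channels [Steinberg (1998)].

Let $m(\varepsilon)$ be Barron's effective cardinality, the least number of cells with total null probability above $1-\varepsilon$. For $\varepsilon<1/2$,
$$m(2\varepsilon)^{1/k}\le N(\varepsilon)\le 2m(\varepsilon/2)/\varepsilon. \tag{2.3}$$
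The first inequality holds because (2.2) with $I=[k]$ forces $q(x)\ge N^{-k}$. For the second, note that $q(x)\ge1/N$ implies (2.2). Among $m$ cells, those with $q_A<\varepsilon/(2m)$ have total probability at most $\varepsilon/2$.

Both extremes in (2.3) occur.

**EXAMPLE 1.** If there are $m$ equally likely cells that depend only on $x_1$, then $N(\varepsilon)=m$.

**EXAMPLE 2.** Let $P_0$ be uniform on a finite group $\Gamma$, and partition $\Gamma^k$ by the value of $x_1x_2\cdots x_k$. The product remains uniform as long as one factor is free. Only $I=[k]$ matters in (2.2), and $N(\varepsilon)=|\Gamma|^{1/k}$.

We need the lower tail inequality of McDiarmid and Reed (2006). Let $Z\ge0$ be a function of finitely many independent variables. Suppose there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le bZ$. Then for $t>0$,
$$\Pr\{Z\le EZ-t\}\le\exp\Big\{-\frac{t^2}{2(bEZ+t/3)}\Big\}. \tag{2.4}$$

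## 3. Tests based on disjoint coincidences

This section turns a nonnegative kernel $K$ on $\mathbf X^s$ into a test. Under the null hypothesis only the mean of $K$ has to be controlled. Under an alternative it suffices that some function below $K$ has a larger mean and is evenly spread.

For $g$ on $\mathbf X^s$ and $S\subset[s]$, let $g_S$ be the result of integrating out the coordinates outside $S$ with respect to $P$. For $D\ge1$, say that $g$ is *$D$-spread under $P$* if, everywhere,
$$g_S\le 2^{|S|+1}D^{\lfloor|S|/2\rfloor}\qquad\text{for all nonempty }S\subset[s]. \tag{3.1}$$

**LEMMA 1.** *Let $K\ge0$ satisfy $\int K\,dP_0^s\le1$. Let $0<\gamma\le1/4$, and let $\ell$ be an integer such that*
$$a=\min\Big\{\frac{\ell}{s},\ \frac{\ell^2}{s^2D}\Big\}\ge1.$$
*Take as alternatives all $P$ for which there is a function $0\le g\le K$ that is $D$-spread under $P$ and has $\int g\,dP^s\ge1+4\gamma$. Then some test based on $s\ell$ observations has both error probabilities at most $\exp\{-\gamma^3a/(65s)\}$.*

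**PROOF.** Put $\mu=\gamma a/13$. Divide the observations into $s$ groups of size $\ell$. There are $\ell^s$ index tuples $e$ that take one index from each group. Give each an independent uniform variable $\xi_e$ on $[0,1]$, and call $e$ an *edge* if
$$\xi_e<\mu\ell^{-s}K(X_e).$$
Let $Z$ be the largest number of pairwise disjoint edges. The test rejects when $Z\ge(1+\gamma)\mu$.

Under $P_0$, each tuple is an edge with probability at most $\mu\ell^{-s}$, and disjoint tuples are independent. There are at least $\binom Zj$ families of $j$ disjoint edges, so $E\binom Zj\le\mu^j/j!$. Hence $E(1+\gamma)^Z\le e^{\gamma\mu}$. By Markov's inequality the type I error is at most
$$\exp\{-\mu[(1+\gamma)\ln(1+\gamma)-\gamma]\}\le e^{-\gamma^2\mu/3}.$$

Now fix an alternative $P$ and its function $g$. Since $a\ge1$, we have $(s/\ell)^jD^{\lfloor j/2\rfloor}\le1/a$ for every $j\ge1$. Therefore
$$\mu\sum_{S\ne\emptyset}\ell^{-|S|}2^{|S|+1}D^{\lfloor|S|/2\rfloor}\le\frac\mu a\sum_{j\ge1}\frac{2^{j+1}}{j!}\le\gamma. \tag{3.2}$$

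Call $e$ *marked* if $\xi_e<\mu\ell^{-s}g(X_e)$. Marked tuples are edges. The term $S=[s]$ in (3.2) shows that $\mu\ell^{-s}g\le1$, so the expected number of marked tuples is
$$\lambda=\mu\int g\,dP^s\ge(1+4\gamma)\mu.$$

At most $\ell^{2s-|S|}$ ordered pairs of distinct tuples agree exactly in the positions $S$. Both members of such a pair are marked with probability
$$\mu^2\ell^{-2s}Eg_S^2\le\lambda\mu\ell^{-2s}\sup g_S.$$
By (3.1) and (3.2), the expected number of unordered intersecting pairs of marked tuples is at most $\gamma\lambda/2$. Deleting one member of each such pair leaves a disjoint family. Thus
$$EZ\ge(1-\gamma/2)\lambda\ge(1+3\gamma)\mu.$$

Regard $Z$ as a function of the observations and the $\xi_e$. For each of these variables, let $Z_i$ be the largest number of disjoint edges that do not involve it. Then $0\le Z-Z_i\le1$. Given one largest disjoint family, $Z-Z_i$ can be positive only for its $sZ$ observations and its $Z$ uniform variables. So (2.4) applies with $b=s+1$.

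Since $(1+\gamma)\mu\le(1-\gamma)EZ$, taking $t=\gamma EZ$ bounds the type II error by $\exp\{-\gamma^2\mu/(2s+3)\}$. The lemma follows because $2s+3\le5s$. □

**REMARK 1.** Counting disjoint copies to gain concentration goes back to Bollobás (1988). The upper tail argument is that of Erdős and Tetali (1990) and Janson (1990).

## 4. Uniformly powerful tests for partitions of tuples

We now construct one kernel that serves for all alternatives. Let $G$ be the set of $N$-regular points, and write $x\sim y$ if $x$ and $y$ both lie in $G$ and in the same cell. For $x,x'\in\mathbf X^k$, let $x^I$ be the tuple that agrees with $x$ on $I$ and with $x'$ elsewhere.

Set $K(x,x')=2$ for $x\notin G$. For $x\in G$, set
$$K(x,x')=\frac1{q(x)}\Big[1\{x\sim x'\}+2\sum_{I\ne\emptyset}D^{-|I|}1\{x\sim x^I\}\Big]. \tag{4.1}$$
The first term is the usual chi-square kernel. The others record coincidences between tuples that share the coordinates in $I$.

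**LEMMA 2.** *Suppose $P_0^k(G)\ge1-\varepsilon$ and $D\ge kN$. Then*
$$\int K\,dP_0^{2k}\le1+\varepsilon+4kN/D.$$
*Moreover, for every probability measure $P$ there is a function $0\le g\le K$ that is $D$-spread under $P$ and satisfies*
$$\int g\,dP^{2k}\ge1+\tfrac14d_\pi(P,P_0)^2.$$

**PROOF.** For $x\in G$, condition (2.2) gives
$$\int K(x,x')P_0^k(dx')\le1+2\big[(1+N/D)^k-1\big]\le1+4kN/D.$$
For $x\notin G$ the integral is 2. This proves the first assertion.

*Decomposition.* Fix $P$. Start with $F=G$, and visit the nonempty sets $I\subset[k]$ in order of nonincreasing size. On visiting $I$, remove from the current $F$ the set
$$B_I=\{x\in F:\ P(F\cap A(x)\mid x_I)>D^{|I|}q(x)\}.$$
Let $B_\emptyset$ be what remains at the end. The sets $B_I$, $I\subset[k]$, partition $G$.

For a given cell $A$ and value $x_I$, the visit to $I$ either removes the whole section of $F\cap A$ at $x_I$ or leaves it intact. In the second case the section has probability at most $D^{|I|}q_A$. Later removals preserve this bound. Since larger sets are visited first,
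$$P(B_I\cap A\mid x_J)\le D^{|J|}q_A\qquad\text{for all }A,\ x\text{ and }J\supsetneq I. \tag{4.2}$$

For $x\in B_I$ define
$$b_I(x)=\begin{cases}P(B_I\cap A(x)\mid x_I),&I\ne\emptyset,\\ \max\{P^k(B_\emptyset\cap A(x)),\,2q(x)\},&I=\emptyset.\end{cases}$$
This depends only on $A(x)$ and $x_I$. Because sections are removed whole, in both cases
$$b_I(x)\ge\max\{P(B_I\cap A(x)\mid x_I),\ D^{|I|}q(x)\}. \tag{4.3}$$

Let $g^I(x,x')=1/b_I(x)$ if $x$ and $x^I$ both lie in $B_I$ and in the same cell, and let $g^I=0$ otherwise. Put
$$g=2\cdot1\{x\notin G\}+2\sum_{I\subset[k]}g^I.$$
Comparison with (4.1), using (4.3) and $b_\emptyset\ge2q$, shows that $g\le K$.

*The mean.* For $I\ne\emptyset$, integrating first over $x'$ gives $\int g^I\,dP^{2k}=P^k(B_I)$. For $I=\emptyset$, write $f_A=P^k(B_\emptyset\cap A)$ and sum over the cells with $q_A>0$:
$$2\int g^\emptyset\,dP^{2k}=\sum_A\frac{2f_A^2}{\max\{f_A,2q_A\}}\ge\sum_A\Big[2f_A-q_A+\frac{((q_A-f_A)^+)^2}{q_A}\Big].$$
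The inequality holds term by term, since the summand on the left is $f_A^2/q_A$ when $f_A\le2q_A$ and $2f_A$ otherwise.

Now $f_A\le P^k(A)$. By the Cauchy–Schwarz inequality and (2.1), the last sum is at least $2P^k(B_\emptyset)-1+d_\pi^2/4$. The probabilities of $G^c$ and the $B_I$ add to 1, so
$$\int g\,dP^{2k}\ge1+d_\pi^2/4.$$

*The spread.* Let $X$ and $X'$ be independent with law $P^k$. A set $S$ of the $2k$ coordinates consists of a set $J$ of coordinates of $X$ and a set $J'$ of coordinates of $X'$. All conditional expectations below are integrals over the remaining coordinates.

Fix $x\in B_I$ and $x'_{J'}$. The integral of $g^I$ over the other coordinates of $x'$ is
$$P\big(B_I\cap A(x)\mid (x^I)_{I\cup J'}\big)\big/b_I(x).$$
If $J'\subset I$, this is at most 1 by (4.3). Otherwise it is at most $D^{|J'\setminus I|}$ by (4.2) and (4.3). Hence
$$E[g^I\mid X,X'_{J'}]\le D^{|J'|}1\{X\in B_I\}. \tag{4.4}$$
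The sets $G^c$ and $B_I$ are disjoint, so $g_S\le2D^{|J'|}$.

The function $g^I$ does not depend on $x'_I$, and it is unchanged when $x_i$ and $x_i'$ are exchanged for all $i\notin I$. That exchange swaps $x$ with $x^I$. So (4.4) also gives
$$E[g^I\mid X_J,X'_{J'}]\le D^{|J|}\Pr\{X^I\in B_I\mid X_J,X'_{J'}\}. \tag{4.5}$$

Under this conditioning, the $i$th coordinate of $X^I$ is $X_i$ for $i\in I\cap J$, is $X'_i$ for $i\in J'\setminus I$, and is an independent draw from $P$ otherwise. The conditional law of $X^I$ therefore depends on $I$ only through $I\cap(J\cup J')$.

Sort the sets $I$ into at most $2^{|S|}$ classes according to this intersection. Within a class the probabilities in (4.5) add to at most 1, because the $B_I$ are disjoint. The event $\{X\notin G\}$ may be included in the class of $I=[k]$, since $X^{[k]}=X$. It follows that $g_S\le2^{|S|+1}D^{|J|}$.

As $\min\{|J|,|J'|\}\le\lfloor|S|/2\rfloor$, the two bounds on $g_S$ give (3.1). □

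**REMARK 2.** Removing heavy sections, largest index sets first, is a familiar way to regularize a hypergraph; see, for example, Guruswami, Kothari and Manohar (2022). Here the decomposition depends on the unknown $P$ and is used only in the analysis.

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. For every $k$, $n$, $P_0$, countable partition $\pi$ of $\mathbf X^k$ and $0<\delta\le2$,*
$$\rho_n(\delta)\le\exp\Big\{-\frac{c\,\delta^6}{k^3}\min\Big(n,\ \frac{\delta^2n^2}{k^3N}\Big)\Big\},\qquad N=N(\pi,P_0,\delta^2/16).$$

**PROOF.** Put $u=k^{-2}\min\{n,\delta^2n^2/(k^3N)\}$. If $u<4096$, the stated bound exceeds $1/2$ for small $c$, and a coin toss achieves it. Assume then that $u\ge4096$.

Take $D=64kN/\delta^2$ in Lemma 2. The null mean of $K$ is at most $1+\delta^2/8$, and each alternative has a function $g$ with mean at least $1+\delta^2/4$. Divide $K$ and $g$ by $1+\delta^2/8$. The mean of $g$ is then at least $1+\delta^2/12$, and $g$ is still $D$-spread.

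Apply Lemma 1 with $s=2k$, $\gamma=\delta^2/48$ and $\ell=\lfloor n/(2k)\rfloor\ge n/(4k)$. Here $a\ge u/4096\ge1$. Both errors are at most $\exp\{-\gamma^3a/(130k)\}$, which gives the result. □

## 5. Converse: Partitions of higher resolution

The alternatives in the converse are empirical measures of a larger null sample. This is a known device, used for linear distances by Gollakota, Klivans and Kothari (2023), among others. The point to be proved is that a failure of (2.2), for any of the subsets $I$, keeps such measures away from $P_0$.

**THEOREM 2.** *Let $0<\varepsilon<1$ and $N=N(\pi,P_0,\varepsilon)$. If $N\ge(64k/\varepsilon)\max\{n,k^2/\varepsilon\}$, then*
$$\rho_n(\varepsilon/2)\ge\frac\varepsilon8\exp\Big\{-\frac{32kn^2}{\varepsilon N}\Big\}.$$

**PROOF.** Put $M=\lfloor\varepsilon N/(16k)\rfloor$, so that
$$M\ge\varepsilon N/(32k)\ge2\max\{n,k^2/\varepsilon\}.$$
Let $Y_1,\dots,Y_M$ be independent with law $P_0$, and let $\hat P$ be their empirical measure. Let $U$ be the empirical measure of the tuples $(Y_{i_1},\dots,Y_{i_k})$ with distinct indices. Let $G$ be the set of $(N/2)$-regular points. By the minimality of $N$, we have $P_0^k(G)<1-\varepsilon$.

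For a cell with $q_A>0$ and a nonempty $I$, put
$$C_{A,I}=\{x_I:\ P_0(A\mid x_I)>(N/2)^{|I|}q_A\}.$$
By Markov's inequality this set has null probability at most $(2/N)^{|I|}$. Let $E_A$ be the event that, for every nonempty $I$, no tuple of $Y$'s with distinct indices lies in $C_{A,I}$. Then
$$\Pr(E_A^c)\le(1+2M/N)^k-1\le\varepsilon/4.$$

On $E_A$ we have $U(A)=U(A\cap G)$. In all cases, therefore,
$$(q_A-U(A))^+\ge q_A1_{E_A}-U(A\cap G).$$
Taking expectations and summing gives
$$E\sum_A(q_A-U(A))^+\ge1-\varepsilon/4-P_0^k(G)>3\varepsilon/4.$$

Among $k$ indices drawn with replacement, a repetition has probability at most $k^2/(2M)\le\varepsilon/4$. So $U$ and $\hat P^k$ differ by at most $\varepsilon/4$ on every set, and $E\,d_\pi(\hat P,P_0)/2>\varepsilon/2$. Since $d_\pi/2\le1$, we obtain
$$\Pr\{d_\pi(\hat P,P_0)\ge\varepsilon/2\}>\varepsilon/4. \tag{5.1}$$

It remains to consider a test $\phi$ whose type I error is at most $\varepsilon/8$. Let $\bar\phi$ be the average of $\phi$ over the $n$-tuples of $Y$'s with distinct indices. Then $E\bar\phi\le\varepsilon/8$, so $\Pr\{\bar\phi\ge1/2\}\le\varepsilon/4$.

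By (5.1), some realization has both $\bar\phi<1/2$ and $d_\pi(\hat P,P_0)\ge\varepsilon/2$. For this alternative, keeping only the samples with no repeated index gives
$$\int(1-\phi)\,d\hat P^n\ge\frac12\prod_{i<n}\Big(1-\frac iM\Big)\ge\frac12e^{-n^2/M}.$$
The lower bound on $M$ completes the proof. □

The two theorems combine to give the main result.

**THEOREM 3.** *Fix $k$, and let $\pi_n$ be countable partitions of $\mathbf X^k$. The null measure may depend on $n$.*

(i) *Let $a_n\to\infty$ with $a_n\le n$. The effective resolution is $O(n^2/a_n)$ if and only if, for every $\delta>0$, there is $r>0$ with $\rho_n(\delta)\le e^{-ra_n}$ for all large $n$. In particular, UEC tests exist for every $\delta$ if and only if the effective resolution is $O(n)$.*

(ii) *Uniformly consistent tests exist for every $\delta>0$ if and only if the effective resolution is $o(n^2)$.*

**PROOF.** In both parts Theorem 1 supplies the tests.

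Write $N_n=N(\pi_n,P_0,\varepsilon)$. If the resolution condition in (i) fails, then $N_na_n/n^2\to\infty$ along a subsequence, for some $\varepsilon$. Along it $N_n/n\to\infty$, so Theorem 2 applies and gives $\rho_n(\varepsilon/2)\ge e^{-o(a_n)}$.

If the condition in (ii) fails, then $n^2/N_n$ is bounded along a subsequence, for some $\varepsilon$. Theorem 2 keeps $\rho_n(\varepsilon/2)$ away from 0 along that subsequence. □

By (2.3), the case $k=1$, $a_n=n$ is Barron's characterization. For general $k$, an effective cardinality of $O(n)$ is sufficient for UEC tests at every $\delta$, and $O(n^k)$ is necessary. For uniform consistency the two orders are $o(n^2)$ and $o(n^{2k})$. Examples 1 and 2 show that none of these four orders can be improved.

**COROLLARY.** *In Example 2, fix $k$ and $0<\delta\le1/4$. For $|\Gamma|\ge2$ and $R\ge4$, the least $n$ with $\rho_n(\delta)\le e^{-R}$ is of order*
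$$|\Gamma|^{1/(2k)}\sqrt R+R,$$
*with constants depending only on $k$ and $\delta$.*

**PROOF.** Theorem 1 gives the upper bound.

For the lower bound, let $P$ mix the point mass at the identity with $P_0$, giving weight $1/(2k)$ to $P_0$. Then $d_\pi(P,P_0)\ge1/2$ and $P^n\ge(2k)^{-n}P_0^n$. This forces $n\ge(R-\ln2)/\ln(2k)$.

Now take $\varepsilon=1/2$ in Theorem 2. If its hypothesis holds, its conclusion gives $NR=O(n^2)$. If not, then $N=O(n)$, and $R=O(n)$ again gives $NR=O(n^2)$. □

**REMARK 3.** Barron's converse uses alternatives whose likelihood ratios are at most about 2. For $k\ge2$, no fixed bound on the likelihood ratio would do. Suppose that $\Gamma$ in Example 2 is abelian and $dP/dP_0\le B$. Parseval's identity gives
$$d_\pi(P,P_0)^2\le B\max_\chi\Big|\int\chi\,dP\Big|^2,$$
where $\chi$ runs over the nontrivial characters. For fixed $B$ and $\delta$, the empirical Fourier coefficients detect all such alternatives with $O(\log|\Gamma|)$ observations.

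**EXAMPLE 3.** Each increase of $k$ gives distances that separate new alternatives. Let $P_0$ be uniform on $[0,1)$, and let $P_v$ have density $1+\cos2\pi vx$, for $1\le v\le V=n^{k+1}$.

Bin the sum modulo 1 of $k+1$ observations into $10V$ equal intervals. As in Example 2, the resolution is $(10V)^{1/(k+1)}=O(n)$. Under $P_v$ the sum has density $1+2^{-k}\cos2\pi vx$. The cosine differs from its average over a bin by at most $\pi/10$, so every $P_v$ is at distance at least $2^{-k}(2/\pi-\pi/10)>2^{-k-2}$ from $P_0$.

On the other hand, the functions $dP_v^k/dP_0^k-1$ are orthogonal, with squared norms below $(3/2)^k$. Bessel's inequality gives $\sum_v(P_v^k(A)-q_A)^2\le(3/2)^kq_A$. By (2.1) and the Cauchy–Schwarz inequality, any partition $\pi_n$ of $k$-tuples satisfies
$$\frac1V\sum_v d_{\pi_n}(P_v,P_0)\le2\varepsilon+2\big((3/2)^km(\varepsilon)/V\big)^{1/2}.$$
If $\pi_n$ admits UEC tests for every $\delta$, then $m(\varepsilon)=O(n^k)$ for every $\varepsilon$, and this average tends to 0.

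## 6. Smooth statistics

When the cells are bins for a smooth statistic, the resolution can be read off from the ranks of its Jacobian.

Let $\mathbf X$ be a connected open subset of $\mathbb R^d$, let $P_0$ have a Lebesgue density, and let $T:\mathbf X^k\to\mathbb R^p$ be real analytic. Let $\pi^h$ consist of the inverse images of the cubes of a grid of side $h$. For $J\subset[k]$, let $r(J)$ be the maximal rank of the Jacobian of $T$ with respect to the observations in $J$, with $r(\emptyset)=0$. Define
$$\alpha=\max_{I\ne\emptyset}\frac{r([k])-r([k]\setminus I)}{|I|}.$$

**THEOREM 4.** *Under these assumptions, $h^\alpha N(\pi^h,P_0,\varepsilon)$ is bounded away from 0 and $\infty$ over $0<h\le1$, for each $0<\varepsilon<1$. Hence, for widths $h_n\le1$, UEC tests exist for every $\delta$ if and only if $h_n^{-\alpha}=O(n)$. Uniformly consistent tests exist for every $\delta$ if and only if $h_n^{-\alpha}=o(n^2)$.*

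**PROOF.** First let $f$ be analytic of maximal rank $r$ on a connected open set, let $W$ have a density there, and let $Q$ be the law of $f(W)$. We claim that the $Q$-probability of the cube containing $f(W)$, divided by $h^r$, is bounded away from 0 and $\infty$ in probability, uniformly in $h\le1$.

The rank of $f$ is $r$ outside a null set. Given $\eta>0$, the constant rank theorem provides finitely many compact pieces, of total probability above $1-\eta$, on each of which $f$ is a rank $r$ coordinate projection up to smooth changes of variables. Restrict further to a set where the density of $W$ is bounded.

The image of the restricted law is a measure $\nu\le Q$ of mass at least $1-2\eta$. For some $C$ independent of $h$, it charges at most $Ch^{-r}$ cubes and gives each at most $Ch^r$. Thus the cubes with $Q$-probability below $\eta h^r/C$ have $\nu$-mass at most $\eta$. The cubes with $Q$-probability above $Ch^r/\eta$ number at most $\eta h^{-r}/C$, so they too have $\nu$-mass at most $\eta$. This proves the claim.

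Let $X$ have law $P_0^k$. The claim for $f=T$ shows that $q(X)$ has exact order $h^{r([k])}$ in probability. For almost every $x_I$, the map $T(x_I,\cdot)$ has maximal rank $r([k]\setminus I)$. The claim and dominated convergence then show that $P_0(A(X)\mid X_I)$ has exact order $h^{r([k]\setminus I)}$ in probability.

The least $N\ge1$ for which $X$ is $N$-regular therefore has exact order $h^{-\alpha}$ in probability. Its $(1-\varepsilon)$-quantile is $N(\varepsilon)$. The remaining assertions follow from Theorem 3. □

For the sum of $k$ real observations, $\alpha=1/k$. Barron's smallest bin width, of order $1/n$, thus becomes $1/n^k$. For the squared distance between two points, $\alpha=1/2$ in every dimension. For $T=(x_1+x_2,x_3)$ on the line, counting cells would suggest $\alpha=2/3$, but the set $I=\{3\}$ gives $\alpha=1$.

## 7. An extension

Statistics of several observations are often chosen to eliminate a nuisance parameter, as differences eliminate a location. The null hypothesis is then a set $H_{0,n}$ of measures that share the same cell probabilities $q_A$. The kernel (4.1) depends on the particular null measure through $G$. For exponential consistency, a different test avoids this dependence.

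**THEOREM 5.** *Fix $k$, and suppose that $P_0^k(A)=q_A$ for all $A\in\pi_n$ and all $P_0$ in a nonempty set $H_{0,n}$. UEC tests of $H_{0,n}$ against $\{P:\sum_A|P^k(A)-q_A|\ge\delta\}$ exist for every $\delta>0$ if and only if*
$$\sup_{P_0\in H_{0,n}}N(\pi_n,P_0,\varepsilon)=O(n)\qquad\text{for every }0<\varepsilon<1.$$

**PROOF.** Necessity follows by applying Theorem 3 to an arbitrary sequence of members of $H_{0,n}$.

For sufficiency, let $\delta\le2$ and $\varepsilon=\delta^2/32$, and let $N$ be the supremum above. Put $\ell=\lfloor n/(2k)\rfloor$, and choose a constant $L\ge1$ with $(1+N/\ell)^k\le\varepsilon L$ for all large $n$.

Form $2k$ groups of $\ell$ observations. The first $k$ groups yield $\ell^k$ tuples, with one coordinate from each group. For $q_A>0$, let $q_AU_A$ be the fraction of these tuples that fall in $A$, and put $V_A=1-\min\{U_A,L\}$. Define $V_A'$ in the same way from the other $k$ groups. The test rejects when
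$$\Lambda=\sum_Aq_AV_AV_A'\ge\delta^2/8.$$

By independence, $E\Lambda=\sum_Aq_A(EV_A)^2$. Under an alternative, $EV_A\ge1-P^k(A)/q_A$. Hence $E\Lambda\ge\delta^2/4$ by (2.1) and the Cauchy–Schwarz inequality.

Under $P_0\in H_{0,n}$, write $U_A=U_A^{(1)}+U_A^{(2)}$, where the first part counts the tuples in the set $G$ of $N$-regular points for $P_0$. We have $P_0(A\cap G\mid x_I)\le N^{|I|}q_A$ for every $x_I$. Sorting pairs of tuples by their shared positions therefore gives
$$E\big(U_A^{(1)}\big)^2\le\sum_{I\subset[k]}(N/\ell)^{|I|}\le\varepsilon L.$$
Also $EU_A=1$, so $EV_A=E(U_A-L)^+$ lies in $[0,1]$. Consequently
$$E\Lambda\le\sum_Aq_AE(U_A-L)^+\le\sum_Aq_A\Big[EU_A^{(2)}+E\big(U_A^{(1)}\big)^2/L\Big]\le2\varepsilon=\delta^2/16.$$

Changing one observation moves at most a fraction $1/\ell$ of the tuples, so it changes $\Lambda$ by at most $2L/\ell$. By the bounded differences inequality [McDiarmid (1989)], each one-sided deviation of size $t$ from the mean has probability at most $\exp\{-t^2\ell/(4kL^2)\}$. Taking $t=\delta^2/16$ shows that both errors are uniformly exponentially small. □
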